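# HOW SIMPLY CAN VALID GENERALIZATION BE PROVED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Baum and Haussler's theorem on generalization in feedforward nets of linear threshold units. Suppose the net has $N$ units and $W$ weights, $0<\epsilon\le 1/2$, and $m\ge\frac{32W}{\epsilon}\ln\frac{32N}{\epsilon}$ training examples are drawn from an arbitrary distribution. Then with probability at least $1-e^{-\epsilon m/32}$, every choice of weights that makes at most $\epsilon m/2$ training mistakes has error at most $\epsilon$. This is their sample size, with a better confidence. The probabilistic part of the proof is one sum over the subsets of the training sample, evaluated by the binomial theorem. It uses no second sample, no random permutation and no tail inequality. We also prove their $\Omega(W/\epsilon)$ converse for nets with one hidden layer.

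## INTRODUCTION

A net that fits its training data may still predict badly. Baum and Haussler [bh89] showed that this is unlikely once the number of examples is of order $\frac W\epsilon\log\frac N\epsilon$, whatever the distribution and whatever the training algorithm. Their main result, Corollary 4 of that paper, allows both noisy labels and an imperfect fit. We ask how much work is needed to prove it.

Their proof has two parts. The first counts the dichotomies that the net can induce, using the Vapnik-Chervonenkis dimension of half spaces, Sauer's lemma and an entropy inequality. The second converts this count into a probability. Most of the difficulty lies in the second part, for which they quote a theorem of Vapnik [vap82].

Theorems of this kind are usually proved by symmetrization [vc71], [ast93], [ab99]. One draws a second sample, shows that a bad function probably makes many mistakes on it, exchanges examples between the samples at random, and applies a tail inequality to each dichotomy of the $2m$ points. The shortest versions we know use exponential moments, as in Catoni [cat04] and Portier [por26]. There Jensen's inequality can replace the estimate for the second sample, but the second sample itself, the exchange and a moment bound for each dichotomy all remain. For finite domains, Csikós and Mustafa [cm20] present a folklore proof without symmetrization. It applies Chernoff's bound recursively to nested samples, and its constants are too large to give the theorem of [bh89].

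We argue in the opposite direction: if training samples are often misleading, then they must carry many dichotomies. The idea is clearest when the fit is perfect. Suppose that with probability $\delta$ some net of error greater than $\epsilon$ fits all $m$ examples, and fix a set $I$ of positions in the sample. With probability at least $\delta$, some such net fits the examples outside $I$. With probability at least $\epsilon^{|I|}$, this net then gets every example in $I$ wrong, so that its set of mistakes is exactly $I$. Different sets of mistakes come from different dichotomies. The expected number of dichotomies of the sample is therefore at least

$$\sum_I\delta\epsilon^{|I|}=\delta(1+\epsilon)^m .$$

Since that number grows only polynomially with $m$, the probability $\delta$ is exponentially small. Allowing training mistakes takes one more line.

This argument, Theorem 2 below, is our contribution, and to our knowledge it is new. It shares with [vc71] the idea of choosing a function on some examples and testing it on others. The closest calculation we know is Portier's treatment of a perfect fit [por26, inequality (4)], in which each dichotomy of a randomly exchanged double sample contributes at most one to an expectation. Our other ingredients are known, and are credited where they appear. We prove them all. Theorems 1 and 2 and Corollary 3 make up the entire proof of the main result.

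## DEFINITIONS

An *example* is a point of $\Re^n$ together with a label in $\{-1,+1\}$. A *random sample* consists of $m$ independent examples, numbered $1,\dots,m$, from a distribution $D$ on $\Re^n\times\{-1,+1\}$. A function $f:\Re^n\to\{-1,+1\}$ makes a *mistake* on $(\vec x,a)$ if $f(\vec x)\ne a$. Its *error* is the probability of a mistake under $D$. Its *mistake set* on a sample is the set of positions at which it makes a mistake.

Let $F$ be a class of such functions. The vectors $(f(\vec x_1),\dots,f(\vec x_m))$, $f\in F$, are the *dichotomies* of the points $\vec x_1,\dots,\vec x_m$. The points are *shattered* if all $2^m$ vectors occur. We write $\Delta_F(m)$ for the largest number of dichotomies of any $m$ points. On any one sample, the functions in $F$ have at most $\Delta_F(m)$ distinct mistake sets.

A *threshold architecture* is given by a directed acyclic graph with $n$ input nodes, which have no incoming edges, and $N$ *units*, one of which is the output. A unit receiving the vector $\vec u$ along its incoming edges outputs $\mathrm{sgn}(\vec w\cdot\vec u-\theta)$, where $\mathrm{sgn}(0)=+1$. We count $\theta$ as a weight, so a graph with $E$ edges has $W=E+N$ weights. We identify the architecture with the class of functions obtained as the weights vary.

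## CONDITIONS SUFFICIENT FOR VALID GENERALIZATION

We begin with the count. It combines the classical recursion for regions cut out by hyperplanes (see [cov65], [ab99]) with the unit-by-unit product of [bh89]. The parameter $t$ comes from the usual estimate for a sum of binomial coefficients. Leaving it free will spare us from solving an inequality between $m$ and $\ln m$.

**Theorem 1:** If $F$ is a threshold architecture with $N$ units and $W$ weights, then for all $0<t\le1$,

$$\Delta_F(m)\le(1+t)^{Nm}\,t^{-W}.$$

*Proof:* Let $R(m,d)$ be the largest number of sign vectors taken by $m$ affine functions $l_1,\dots,l_m$ on a real affine space of dimension $d$. If $m=0$ or $d=0$, it equals 1. Otherwise, each sign vector of $l_1,\dots,l_{m-1}$ is taken on a convex set. If $l_m$ has both signs on this set, then $l_m=0$ is a hyperplane meeting the set, so the same vector also occurs on that hyperplane. Hence

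$$R(m,d)\le R(m-1,d)+R(m-1,d-1),$$

and $R(m,d)\le(1+t)^m t^{-d}$ by induction on $m$.

Now fix $m$ points, and list the units so that each follows those that feed it. Once the outputs of the earlier units on these points are given, the $m$ outputs of a unit with $d$ weights are the signs of $m$ fixed linear functions of those weights. They can be chosen in at most $(1+t)^mt^{-d}$ ways. Multiply over the units. ∎

The next theorem takes the place of Vapnik's.

**Theorem 2:** Let $F$ be a class of $\{-1,+1\}$-valued functions,[1] let $0<\epsilon<1$, and let $s\ge0$ be real. Let $\delta$ be the probability that some $f\in F$ with error greater than $\epsilon$ makes at most $s$ mistakes on a random sample of size $m$. Then

$$\delta\le 2^s\,(1+\epsilon/2)^{-m}\,\Delta_F(m).$$

*Proof:* Call $I\subseteq\{1,\dots,m\}$ *covered* if some function in $F$ has a mistake set $M\supseteq I$ with $|M|\le|I|+s$.

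Fix $I$, and draw the examples outside $I$ first. With probability at least $\delta$, some $f$ with error greater than $\epsilon$ makes at most $s$ mistakes on them, since omitting examples cannot add mistakes. When this happens, fix such an $f$ and draw the examples in $I$. With probability at least $\epsilon^{|I|}$, $f$ gets all of them wrong. Thus

$$\mathrm{Prob}(I\text{ is covered})\ge\delta\epsilon^{|I|}.$$

On the other hand, on every sample, with $M$ running over the distinct mistake sets,

$$\sum_{I\text{ covered}}2^{-|I|-s}\ \le\ \sum_M\ \sum_{I\subseteq M}2^{-|M|}\ =\ \sum_M1\ \le\ \Delta_F(m).$$

Taking expectations gives

$$\Delta_F(m)\ \ge\ \sum_I\delta\epsilon^{|I|}\,2^{-|I|-s}\ =\ \delta\,2^{-s}(1+\epsilon/2)^m.\qquad∎$$

The main result follows by substitution.

**Corollary 3:** Let $F$ be a threshold architecture with $N$ units and $W$ weights, let $0<\epsilon\le1/2$, and let

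$$m\ge\frac{32W}{\epsilon}\ln\frac{32N}{\epsilon}.$$

For any distribution $D$, with probability at least $1-e^{-\epsilon m/32}$, every net in $F$ that makes at most $\epsilon m/2$ mistakes on a random sample of size $m$ has error at most $\epsilon$.

*Proof:* Theorem 1 with $t=\epsilon/(32N)$ gives

$$\Delta_F(m)\le e^{\epsilon m/32}(32N/\epsilon)^W\le e^{2\epsilon m/32}.$$

Since $2\epsilon\le1$, Bernoulli's inequality gives $(5/4)^{2\epsilon}\le1+\epsilon/2$. Also $16\sqrt2/25<29/32<e^{-3/32}$. Theorem 2 with $s=\epsilon m/2$ now yields

$$\delta\le(16\sqrt2/25)^{\epsilon m}\,e^{2\epsilon m/32}\le e^{-\epsilon m/32}.\qquad∎$$

This contains both assertions of Corollary 4 of [bh89]. The first bounds the probability of failure by $8e^{-1.5W}$ at the same sample size, where our bound is at most $(\epsilon/(32N))^W\le64^{-W}$. The second bounds it by $8e^{-\epsilon m/32}$ under the stronger hypothesis $m\ge\frac{64W}{\epsilon}\ln\frac{64N}{\epsilon}$.

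The same argument also recovers the whole of the theorem of Vapnik that is quoted as Theorem 3 in [bh89]. For $0<b<1$, replace the weight $2^{-|M|}$ in the proof of Theorem 2 by $b^{|I|}(1-b)^{|M|-|I|}$. These weights still sum to 1 over $I\subseteq M$, and a covered set receives at least $b^{|I|}(1-b)^s$. Hence

$$\delta\le(1-b)^{-s}(1+b\epsilon)^{-m}\Delta_F(m).$$

Given $0<\gamma\le1$, take $s=(1-\gamma)\epsilon m$ and $b=\gamma/2$. We have $1+b\epsilon\ge(1+b)^\epsilon$ and

$$\ln(1+b)+(1-2b)\ln(1-b)=\sum_{j\ge1}\frac{2b^{j+1}-b^{2j}}{j}\ge b^2 .$$

So $\delta\le\Delta_F(m)e^{-\gamma^2\epsilon m/4}$, which is the quoted bound with $\Delta_F(m)$ in place of $8\Delta_F(2m)$.

## CONDITIONS NECESSARY FOR VALID GENERALIZATION

For completeness we prove the converse, Corollary 9 of [bh89]. We claim no new ideas in this section. The first step uses the distribution of [ehkv89] and a standard averaging argument.

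**Theorem 4:** Suppose $F$ shatters $d\ge2$ points, $0<\epsilon\le1/8$, and $m\le\frac{d-1}{32\epsilon}$. For every learning algorithm there is a distribution on these points, labeled by a function in $F$, such that the function learned from $m$ random examples has error greater than $\epsilon$ with probability at least $2/7$.

*Proof:* Give one point probability $1-8\epsilon$. Call the others *light*, and give each of them probability $8\epsilon/(d-1)$. Label the $d$ points by independent fair coins. A given light point is absent from the sample with probability at least $1-8\epsilon m/(d-1)\ge3/4$, and is then misclassified with probability $1/2$.

Let $X$ be the total probability of the misclassified light points. Then $X\le8\epsilon$, and its expectation is at least $3\epsilon$. If $p=\mathrm{Prob}(X>\epsilon)$, it follows that $3\epsilon\le(1-p)\epsilon+8p\epsilon$, so $p\ge2/7$. Since $p$ is an average over labelings, the bound holds for some fixed labeling, and $F$ realizes that labeling. ∎

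It remains to find shattered sets. Part (a) below is a variant of Baum's slicing construction [b88]. Part (b) follows Bartlett's construction ([bar93], see also [ab99]), which needs no facts about random $\pm1$ vectors.

**Theorem 5:** The fully connected architecture with $n$ inputs and one hidden layer of $k$ units shatters (a) some $kn$ points of $\Re^n$, and (b) some $kn$ points of $\{-1,+1\}^n$, provided that $k\le2^{n+1}/(n^2+n+2)$.

*Proof:* (a) Let $U\subset\Re^{n-1}$ consist of the origin and the $n-1$ coordinate vectors. Take the points $(j,\vec u)$ with $j\in\{1,\dots,k\}$ and $\vec u\in U$. On input $(x,\vec u)$, let hidden unit $j$ output $\mathrm{sgn}(2(x-j)+g_j(\vec u))$. Here $g_j$ is an affine function whose values on $U$ are $\pm1$, and these values can be prescribed freely.

At $(j,\vec u)$, the units with output $+1$ are the first $j$ or the first $j-1$, according to the sign of $g_j(\vec u)$. Put $h_i=1$ if unit $i$ outputs $+1$, and $h_i=0$ otherwise. Then $h_1-h_2+h_3-\cdots$ is 0 or 1 at each point, as we please. The output unit compares this sum with $1/2$.

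(b) Exactly $(n^2+n+2)/2$ vertices of the cube lie within Hamming distance 2 of a given vertex. We can therefore greedily choose centers $\vec c_1,\dots,\vec c_k$ at mutual distance at least 3. Take their $kn$ neighbors, with any labels.

Hidden unit $j$ makes a charge for each coordinate in which the input differs from $\vec c_j$. The charge is 2 if the neighbor of $\vec c_j$ in that direction is labeled $+1$, and 3 otherwise. The total is an affine function of the input, and the unit outputs $+1$ when it is at most $5/2$. Neighbors of other centers are charged at least 4. So among our points, unit $j$ accepts exactly the positive neighbors of $\vec c_j$. The output unit takes the disjunction. ∎

Combining Theorems 4 and 5, we obtain:

**Corollary 6:** Let $0<\epsilon\le1/8$, and consider the architecture of Theorem 5. For any learning algorithm using fewer than $\frac{kn-1}{32\epsilon}$ examples, there is a distribution on which some choice of weights has error zero, but the algorithm's output has error greater than $\epsilon$ with probability at least $2/7$. If $k\le2^{n+1}/(n^2+n+2)$, the inputs can be taken from $\{-1,+1\}^n$.

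Here $W=kn+2k+1$, so the bound is $\Omega(W/\epsilon)$. In place of $kn$, [bh89] has $2\lfloor k/2\rfloor n$ for real inputs and at most $\lfloor k/2\rfloor n$ for the cube, and in place of $2/7$ it has $1/100$. Our range for the cube includes their range $k\le O(2^{n/3})$.

## CONCLUSION

We have proved the upper and lower bounds of Baum and Haussler from first principles, with no loss in generality or in the constants. The simplification is in the passage from counting to probability, which needs only independence, linearity of expectation and the binomial theorem. Theorem 2 does not refer to nets, so it applies to any class whose dichotomies can be counted.

The order of the bounds is unchanged. Indeed, a logarithmic factor is needed for general architectures, since some shatter on the order of $W\log W$ points [maa94]. The inequalities of [ast93] and [por26] control all error levels at once, which the theorem of [bh89] does not require. We leave open whether a sum over subsets gives those inequalities as simply, with $\Delta_F(m)$ in place of $\Delta_F(2m)$.

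## Footnotes

[1] As in [bh89], for a general class we assume that the events considered are measurable. For threshold architectures they are projections of Borel sets, and so are measurable in the completed product measure. The function $f$ in the proof need not be chosen measurably. The bound $\epsilon^{|I|}$ is checked separately for each value of the examples outside $I$, and is then integrated.
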